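# Depth Efficiency of Convolutional Rectifier Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Cohen and Shashua proved that convolutional networks with ReLU activation and max pooling are depth efficient for some weights but not for almost all, whereas convolutional arithmetic circuits are depth efficient for almost all weights. We give a short, self-contained proof of this theorem, including its versions with weight sharing and with deep and shallow networks of different types. Both lower bounds come from one weight setting, which produces the matrix $I$ under product pooling and $2J-I$ under max pooling. Incompleteness, originally proved by following perturbations through every layer, comes from a condition on the signs of a single layer. We also recover the accompanying universality results, and strengthen the lower bound for rectifier networks.

## 1 Introduction

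A deep network exhibits *depth efficiency* when it computes a function that a shallow network can match only at super-polynomial size. Depth efficiency is *complete* if this happens for all weights outside a set of measure zero. Cohen and Shashua [3] compared two kinds of convolutional networks (ConvNets) in this respect. *Convolutional arithmetic circuits* have linear activation and product pooling. *Convolutional rectifier networks* have ReLU activation and max or average pooling.

Their main theorem has three parts. Suppose the deep network reads $N$ patches, with $M$ representation channels and $r_0$ channels in its first hidden layer, and let $r=\min\{r_0,M\}$.

1. For almost all weights, a deep arithmetic circuit requires $r^{N/2}$ channels from a shallow arithmetic circuit, and $r^{N/2}\cdot\frac{2}{MN}$ channels from a shallow max pooling network.
2. For some weights, a deep max pooling network requires $r^{N/2}\cdot\frac{2}{MN}$ channels from a shallow one.
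3. For a set of weights of positive measure, a deep max pooling network is matched by a single shallow channel of either type.

They also showed that rectifier networks are universal with max pooling and not with average pooling.

In this paper we prove all of these statements directly from the definition of the networks. For parts 1 and 2, we let each pair of adjacent patches be compared through the size of an intersection (product pooling) or a union (max pooling). The resulting matrices are visibly invertible. For part 3, we note that a ReLU unit can be switched off by strict inequalities on its weights, so switching units off costs only a positive fraction of the weight space. The one external result we use is that a non-zero polynomial vanishes on a null set.

Sec. 2 identifies the ideas we borrow, and sec. 3 defines the networks. The proofs are in sec. 4, where parts 1–3 appear as claims 5–7. Sec. 5 concludes.

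## 2 Related Work

The closest work is [3], whose claims we cite by their numbers in the arXiv version. It expresses the networks through generalized tensor decompositions and Kronecker products. Part 1 is deduced there from the main theorem of Cohen, Sharir and Shashua [5], which is proved by an induction on ranks over the layers. Part 3 is obtained from two separate perturbation analyses, one with weight sharing and one without. We know of no later proof of the rectifier theorem. The survey [6] refers back to [3], and Khrulkov, Hrinchuk and Oseledets [8] prove an analogue for recurrent networks.

We keep several ideas from [3]: evaluating on a grid, comparing odd patches with even ones, testing adjacent patches for equality, and counting the values of a max channel. Our proof of part 2 is thus a shortened form of theirs, and our proof of universality is essentially theirs. Deriving an almost-everywhere rank bound from a single weight setting appears in [4], and Khrulkov, Novikov and Oseledets [9] do so with an identity matrix for tensor trains.

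It is well known in the study of training and of parameter redundancy that negative weights switch off ReLU units; see Cheridito, Jentzen and Rossmannek [2, sec. 3] and Grigsby, Lindsey, Meyerhoff and Wu [7, sec. 7]. Our observation is that this fact replaces both perturbation analyses of [3]. The alternating sum in claim 4 is the classical parity obstruction (cf. [11]), and the triangular factorization in claim 9 is the classical one for determinants on semilattices [10].

## 3 From Networks to Tensors

We use the architecture of [3]. An input consists of patches $\mathbf x_1,\dots,\mathbf x_N\in\mathbb R^s$, where $N=2^L$ and $L\ge1$. We write $n=N/2$ and $[k]=\{1,\dots,k\}$. Each patch first passes through a *representation* $\mathbf f=(f_{\theta_1},\dots,f_{\theta_M}):\mathbb R^s\to\mathbb R^M$.

A network has an activation $\sigma$ and a pooling operator $P$, and we put $g(a,b)=P(\sigma(a),\sigma(b))$. There are three types.

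| Type | $\sigma(z)$ | $P$ | $g(a,b)$ |
|---|---|---|---|
| product | $z$ | product | $ab$ |
| max | $\max\{z,0\}$ | maximum | $\max\{a,b,0\}$ |
| average | $\max\{z,0\}$ | mean | $(\sigma(a)+\sigma(b))/2$ |

The *deep ConvNet* has hidden widths $r_0,\dots,r_{L-1}$ and $r_L=Y$ outputs. In layer $l$, at location $j\in[N/2^l]$ and channel $\gamma\in[r_l]$, it computes

$$
v^{0,j,\gamma}=\langle \mathbf a^{0,j,\gamma},\mathbf f(\mathbf x_j)\rangle,\qquad
v^{l,j,\gamma}=\sum_{\alpha=1}^{r_{l-1}}a^{l,j,\gamma}_\alpha\,g\big(v^{l-1,2j-1,\alpha},v^{l-1,2j,\alpha}\big)\quad(l\in[L]).
\tag{1}
$$

Its *score functions* are $h^D_y=v^{L,1,y}$ for $y\in[Y]$. The vectors $\mathbf a^{l,j,\gamma}$ are its *linear weights*. They are *shared* if they do not depend on $j$.

The *shallow ConvNet* has $Z$ channels and its own representation $\tilde{\mathbf f}$. It computes

$$
h^S_y=\sum_{z=1}^Z b^y_z\cdot P\Big(\sigma\big(\langle\mathbf b^{z,1},\tilde{\mathbf f}(\mathbf x_1)\rangle\big),\dots,\sigma\big(\langle\mathbf b^{z,N},\tilde{\mathbf f}(\mathbf x_N)\rangle\big)\Big).
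\tag{2}
$$

Fix distinct patches $\mathbf x^{(1)},\dots,\mathbf x^{(M)}$, called *templates*. The *grid tensor* of a function $h$ lists the values $h(\mathbf x^{(d_1)},\dots,\mathbf x^{(d_N)})$ for $d\in[M]^N$. We abbreviate these values to $h(d)$. As in [3], templates are *covering* if inputs off this grid are irrelevant. A statement that assumes covering templates identifies functions with the same grid tensor.

## 4 Capacity Analysis

Sec. 4.1–4.3 contain the little preparation we need. Sec. 4.4 treats universality, and sec. 4.5 proves the main theorem. Weights are unshared until sec. 4.6, which checks that the depth efficiency proofs also apply to shared weights.

### 4.1 Preliminaries

By a continuous distribution we mean one with a density. The zero set of a non-zero real polynomial has Lebesgue measure zero [1], so it has probability zero under such a distribution. If the density is everywhere positive, every non-empty open set has positive probability.

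We write $\mathbf e_\gamma$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, $J$ for the all-ones matrix, and $\mathbb 1[\cdot]$ for an indicator. Inequalities between vectors are entrywise.

### 4.2 Templates and Representation Functions

Let $F$ be the $M\times M$ matrix whose $d$-th row is $\mathbf f(\mathbf x^{(d)})$. The parameter $\theta$ ranges over an open subset of a Euclidean space, and we adopt the two standing hypotheses of [3]:

- **Continuity:** $f_\theta(\mathbf x)$ is continuous in $\theta$ and $\mathbf x$.
- **Non-degeneracy:** for any templates, some choice of $\theta_1,\dots,\theta_M$ makes $F$ invertible.

If the representation is given, we may choose the templates instead.

**Claim 1.** *If $f_{\theta_1},\dots,f_{\theta_M}$ are linearly independent, some templates make $F$ invertible.*

*Proof.* By independence, no non-zero vector is orthogonal to all the vectors $\mathbf f(\mathbf x)$. They therefore span $\mathbb R^M$ and contain a basis. ∎

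A first-layer unit with weights $\mathbf a$ takes the value $(F\mathbf a)_d$ on template $d$. We call $F\mathbf a$ its *table*. When $F$ is invertible, tables may be chosen freely.

### 4.3 Matricization

Split a grid point into its odd and even coordinates, $p=(d_1,d_3,\dots,d_{N-1})$ and $q=(d_2,d_4,\dots,d_N)$. For $k\le M$, let $[h]_k$ be the $k^n\times k^n$ matrix of values $h(d)$, with rows indexed by $p\in[k]^n$ and columns by $q\in[k]^n$.

**Claim 2.** *For any templates and any representation, a shallow ConvNet satisfies $\operatorname{rank}[h^S_y]_k\le Z$ in the product case, and $\operatorname{rank}[h^S_y]_k\le Zkn$ in the max case.*

*Proof.* By subadditivity of rank, it suffices to consider one channel. A product channel has the form $A(p)B(q)$, so its rank is at most $1$. A max channel has the form $\max\{A(p),B(q)\}$, where $A(p)=\max_{j\in[n]}u_j(p_j)$ for some functions $u_j:[k]\to\mathbb R$. Row $p$ is determined by $A(p)$, which is one of the $kn$ numbers $u_j(i)$. Hence there are at most $kn$ distinct rows. ∎

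### 4.4 Universality

An architecture is *universal* if, given enough channels, it realizes every function. The next two claims cover claims 3–6 of [3].

**Claim 3.** *Assume covering templates exist. The shallow and deep ConvNets of product type and of max type are universal.*

*Proof.* Choose the representation so that tables are free. For every $t\in[M]^N$,

$$\mathbb 1[d=t]=\prod_i\mathbb 1[d_i=t_i]=1-\max_i\mathbb 1[d_i\ne t_i].$$

The product, the maximum and the constant $1$ are each a single channel, and these indicators span all grid tensors. The deep network reproduces the shallow one when all its hidden widths are $Z$ and $\mathbf a^{l,j,\gamma}=\mathbf e_\gamma$ for $1\le l<L$. ∎

For average pooling, we also let each hidden unit of the shallow network read up to $K$ patches. The next claim allows every $K<N$, where [3] requires $K<N/2+1-\log_MN$.

**Claim 4.** *Let $M\ge2$. Neither the deep ConvNet of average type nor the shallow one with $K<N$ is universal.*

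*Proof.* Each score is a sum of functions that each ignore some patch. Indeed, the summands depend on at most $K$ patches in the shallow network, and on half of the patches in the deep one, by (1) with $l=L$. The functional

$$h\mapsto\sum_{d\in\{1,2\}^N}(-1)^{d_1+\dots+d_N}h(d)$$

vanishes on each summand, because its terms cancel in pairs along an ignored coordinate. It does not vanish on the indicator of $(1,\dots,1)$. ∎

### 4.5 Depth Efficiency

Recall that $r=\min\{r_0,M\}$. One weight setting serves both lower bounds.

**Lemma 1.** *If $F$ is invertible, there are linear weights, independent of location, for which every $[h^D_y]_r$ is invertible in both the product and the max case.*

*Proof.* In layer $0$, give channel $\gamma$ the table $d\mapsto\mathbb 1[d=\gamma]$. Use weights $\mathbf 1$ in layer $1$ and $\mathbf e_1$ in all later layers. For $p,q\in[r]^n$,

$$
v^{1,j,\gamma}=\sum_{\alpha=1}^{r_0} g\big(\mathbb 1[p_j=\alpha],\mathbb 1[q_j=\alpha]\big)=
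\begin{cases}
|\{p_j\}\cap\{q_j\}|=\mathbb 1[p_j=q_j]&\text{(product)},\\
|\{p_j\}\cup\{q_j\}|=2-\mathbb 1[p_j=q_j]&\text{(max)}.
\end{cases}
$$

The later layers take the product, respectively the maximum, of these numbers over $j$. So $[h^D_y]_r$ is $I$, respectively $2J-I$. Both are congruent to $I$ modulo $2$, so both have odd determinant. ∎

By claim 2, a shallow ConvNet that reproduces an invertible $[h^D_y]_r$ must have

$$
Z\ge r^{N/2}\quad\text{(product type)},\qquad
Z\ge\frac{r^n}{rn}\ge r^{N/2}\cdot\frac{2}{MN}\quad\text{(max type)}.
\tag{3}
$$

The three parts of the theorem now follow. They correspond to claims 8 and 11, claim 9, and claims 10 and 12 of [3], respectively.

**Claim 5 (completeness for arithmetic circuits).** *Fix linearly independent representation functions for a deep ConvNet of product type, and draw its linear weights from a continuous distribution. With probability $1$, every shallow ConvNet of product or max type that realizes one of its score functions obeys (3).*

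*Proof.* Choose templates by claim 1. By (1), $\det[h^D_y]_r$ is a polynomial in the linear weights. By lemma 1 it is not the zero polynomial, so it is almost surely non-zero. ∎

**Claim 6 (existence for rectifier networks).** *A deep ConvNet of max type has weights for which every shallow ConvNet of product or max type that realizes one of its score functions obeys (3).*

*Proof.* Make $F$ invertible by non-degeneracy, and apply lemma 1. ∎

**Claim 7 (incompleteness for rectifier networks).** *Draw the weights of a deep ConvNet of max type from a distribution with everywhere positive density. If $N=2$, assume covering templates exist. With positive probability, all its score functions are realized by a shallow ConvNet with $Z=1$, of either product or max type.*

*Proof.* If $v^{L-1,j,\gamma}\le0$ for all $j,\gamma$, the last pooling returns $0$. All scores are then zero, and one shallow channel with zero output weights realizes them. It suffices to arrange this on a non-empty open set of weights.

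If $L\ge2$, require $\mathbf a^{L-1,j,\gamma}<0$ for all $j,\gamma$. In (1) these weights multiply values of $g$, which are non-negative, so $v^{L-1,j,\gamma}\le0$ on every input.

If $L=1$, require $F\mathbf a^{0,j,\gamma}<0$ for all $j,\gamma$, with $F$ taken on covering templates. This condition is open by continuity. It holds when $F$ is invertible and $\mathbf a^{0,j,\gamma}=-F^{-1}\mathbf 1$. ∎

This completes the proof of the main theorem for unshared weights. For $N\ge4$, claim 7 dispenses with the covering templates assumed in [3].

#### 4.5.1 Approximation

A shallow network that violates (3) has a singular matrix $[h^S_y]_r$. Singular matrices form a closed set, so their distance from the invertible matrix $[h^D_y]_r$ is positive. Thus the bounds of claims 5 and 6 also apply to arbitrarily accurate approximation of the grid tensor, as in [3].

#### 4.5.2 Two Refinements

Neither claim in this subsection is needed for the theorem. The first shows that incompleteness does not depend on the zero function: we may just as well switch off all channels but one.

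**Claim 8.** *Assume covering templates exist. On a non-empty open set of weights, which leaves the vectors $\mathbf a^{0,j,1}$ and the output weights unrestricted, the deep ConvNet of max type computes*

$$h^D_y=a^{L,1,y}_1\cdot\max_{j\in[N]}\sigma\big(\langle c_j\mathbf a^{0,j,1},\mathbf f(\mathbf x_j)\rangle\big)$$

*for some $c_1,\dots,c_N>0$ independent of $y$. This is a shallow ConvNet of max type with $Z=1$.*

*Proof.* Require $F\mathbf a^{0,j,\gamma}<0$ for $\gamma\ge2$. For $1\le l<L$, require $\mathbf a^{l,j,1}>0$, and $\mathbf a^{l,j,\gamma}<0$ for $\gamma\ge2$. As in claim 7, these conditions define a non-empty open set, on which all hidden units with $\gamma\ge2$ are non-positive on the grid. Only the term $\alpha=1$ then survives in (1). Positive factors commute with maxima, so unrolling (1) gives the formula, with $c_j=\prod_{l=1}^{L-1}a_1^{l,\lceil j/2^l\rceil,1}$. ∎

With unshared weights, we may further require $F\mathbf a^{0,j,1}<0$ for $j\ge2$. The scores are then multiples of $\sigma(\langle\mathbf a^{0,1,1},\mathbf f(\mathbf x_1)\rangle)$. A single product channel also realizes this function, using its values as the first table and $\mathbf 1$ for the others.

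The second refinement replaces $\min\{r_0,M\}$ by $M$ in the lower bound for rectifier networks.

**Claim 9.** *If $r_0\ge2$, claim 6 holds with $r$ replaced by $M$ in (3).*

*Proof.* Make $F$ invertible. For $d\in[M]$, let $\varepsilon(d)\in\{1,2\}$ have the parity of $M+1-d$. Give channels $1$ and $2$ of layer $0$ the tables $2d+\varepsilon(d)$ and $2d$, which are positive and increasing in $d$. Use weights $\mathbf e_1-\mathbf e_2$ in layer $1$ and $\mathbf e_1$ afterwards. Then $v^{1,j,\gamma}=\varepsilon(\max\{p_j,q_j\})$, and the score is the maximum of these numbers.

A maximum of numbers in $\{1,2\}$ has the parity of their product. So, modulo $2$, entry $(p,q)$ of $[h^D_y]_M$ equals

$$\prod_{j=1}^n\big(M+1-\max\{p_j,q_j\}\big)=\big|\{t\in[M]^n:t\ge p,\ t\ge q\}\big|=(TT^\top)_{p,q},$$

where $T_{p,t}=\mathbb 1[p\le t]$. In lexicographic order, $T$ is triangular with unit diagonal. Hence $\det[h^D_y]_M$ is odd, and claim 2 applies with $k=M$. ∎

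### 4.6 Shared Coefficients for Convolution

Suppose now that the deep network has shared weights, while the shallow network remains unrestricted. The weights in lemma 1 and claim 9 do not depend on location, so they are still available. In particular, the determinant in claim 5 is a non-zero polynomial in the shared weights. The sign conditions in the proofs of claims 7 and 8 are the same at all locations, so they define non-empty open subsets of the shared weight space. Claims 5–9 therefore hold with the same proofs, which gives claims 14–16 of [3].

## 5 Discussion

The theorem of Cohen and Shashua rests on two short observations. First, both kinds of deep network can compare adjacent patches, and doing so yields an invertible matrix of exponential size, while each shallow channel contributes little rank. Second, in an arithmetic circuit the determinant of this matrix is a polynomial, so one example settles almost all weights. In a rectifier network, sign conditions switch off channels on an open set, and one example no longer suffices.

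The open sets we exhibit may have very small probability in wide networks. Cohen and Shashua argue heuristically that depth efficiency becomes overwhelmingly likely as the widths grow. That conjecture is not part of their theorem, and we do not address it here.
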